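# The Minimax Size of A-Priori Scenario Approximations for Convex Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power grids with renewable generation are often dispatched under joint chance constraints. The classical scenario approximation of such a constraint uses about $d/\eta$ scenarios for $d$ decision variables and risk level $\eta$. This paper determines how far that number can be reduced before the optimization problem is seen, while keeping the reliability and cost guarantees. For every elliptical distribution, we prove that the best region to discard is a central ellipsoid, and we give a finite-sample guarantee for every radius. For Gaussian uncertainty in dimension $T\ge 1+\ln^2 d$ and small $\eta$, this rule is optimal up to constant factors, in size and in the risk level of the cost benchmark, among all problem-independent methods. These include clustering, importance sampling and noise amplification. The optimal size is
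$$d\Big(1+\frac{2\ln(1/\eta)}{T-1}\Big)^{(1+o(1))(T-1)/2},$$
and an unbounded reduction factor is possible exactly when $T=o(\ln^2(1/\eta))$. We also prove a dimension barrier for all log-concave distributions. For independent discrete snapshots, we identify the optimal exponent of scenario selection as a channel capacity.

## I. Introduction

Wind and solar generation make power injections uncertain, while operators must keep the probability of violating any technical limit small. Joint Chance-Constrained (JCC) optimization expresses this requirement directly [1], [2]. A standard way to handle it is the Scenario Approximation (SA), which enforces the limits on finitely many realizations of the uncertainty. Its guarantee needs about $d/\eta$ samples [3], [4], which is prohibitive at small risk levels.

Scenario reduction addresses this difficulty. A-posteriori methods remove scenarios with the help of repeated solves [5]. A-priori methods fix the scenario set in advance, and they follow three approaches.

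The first approximates the distribution in a probability metric [6]. Its limits are known for the Wasserstein distance [7], but that distance alone does not control a chance constraint.

The second discards a central region. Lukashevich, Bulkin and Maximov [1] do this for DC Optimal Power Flow (DC-OPF) with Automatic Generation Control (AGC), building on [8]. They use an inner approximation of the redundancy set and leave the structure of the full set open. Related exclusion regions appear in [9], [10] and, for power-law tails, in [11]. These regions are designed to contain no violation of an acceptable decision.

The third amplifies the noise or rescales the decision [12]–[14]. It saves many samples, at the price of a more conservative solution.

To our knowledge, neither the best region to discard nor the least size of an a-priori scenario set was known. We study both questions for constraints that are convex separately in the decision and in the uncertainty.

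The paper makes three contributions. First, for elliptical distributions, we show that the best redundancy set is an ellipsoid (Theorem 1). It may be much larger than the violation-free one, because a half-space is the worst case for the violations lost inside it. Second, for Gaussian distributions, we prove a matching lower bound against every problem-independent scenario set, including sets of synthetic or dependent points (Theorems 2 and 3). This is the main result. Third, we treat log-concave and independent discrete uncertainty (Theorems 4 and 5).

Section II describes the model, and Section III defines a-priori schemes. Section IV proves the elliptical and Gaussian results, and Section V treats other distributions. Section VI gives numerical values, and Section VII concludes.

## II. Background and Problem Setup

### A. DC Optimal Power Flow with AGC

In the DC model, generation and line limits form a polytope $Wp\le b$. Under AGC, each generator responds to an imbalance in proportion to its participation factor. The decision $x=(p^0,\alpha)$ consists of the initial set-point and these factors. Every generation, line and ramp constraint is affine in $x$ for fixed fluctuations, and affine in the fluctuations for fixed $x$ [1]. Only this separate convexity is used below.

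### B. Source of uncertainty

The vector $\xi\in\mathbb R^T$, $T\ge2$, stacks all scalar fluctuations. In [1] it has one entry per timestamp. With nodal fluctuations it has one entry per source and timestamp.

We call $\xi$ *elliptical* if it is an invertible affine image of a vector with a rotation-invariant density. Gaussian and Student distributions are examples. An affine change of $\xi$ preserves convexity, so we take elliptical $\xi$ to be rotation invariant and Gaussian $\xi$ to be $\mathcal N(0,I_T)$. The ball $\|\xi\|\le R$ is then a Mahalanobis ellipsoid in the original coordinates.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\eta\in(0,1/2)$ | risk level |
| $k$, $\ell$ | $k=T-1$ and $\ell=\ln(1/\eta)$ |
| $z>0$ | quantile of elliptical $\xi$: $\mathbb P(\xi_1>z)=\eta$ |
| $\phi$, $\bar\Phi$ | standard Gaussian density and upper tail |
| $\sigma$ | uniform probability on the unit sphere |
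| $\psi_r(s)$ | cap measure $\sigma\{u: ru_1>s\}$ |
| $\theta_r(s)$ | angular radius $\arccos(s/r)$ of that cap |

For $s>0$, the function $\psi_r(s)$ is nondecreasing in $r$. We write $\asymp$ for equality up to positive constant factors.

## III. Chance-Constrained Control

### A. Chance constrained optimization

Let $\mathcal X\subset\mathbb R^d$ be closed and convex. Let $g(x,\xi)$ be continuous and convex in each argument separately. A joint constraint is written as the maximum of its rows. The problem is
$$\min_{x\in\mathcal X}c^\top x\quad\text{s.t.}\quad V(x):=\mathbb P\big(g(x,\xi)>0\big)\le\eta. \tag{1}$$

### B. Scenario approximation

For a finite set $S$, the program $\mathrm{SA}(S)$ minimizes $c^\top x$ over $x\in\mathcal X$ subject to $g(x,y)\le0$ for all $y\in S$. As in [1], we consider problems that satisfy the following condition.

**Assumption 1.** For every finite $S$, the program $\mathrm{SA}(S)$ has a unique solution $\hat x$ whenever it is feasible.

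We use the scenario theorem [3], in the form that allows infeasibility [4]. Let $S$ consist of $n$ independent samples from any distribution $Q$. The probability that $\mathrm{SA}(S)$ is feasible and $Q\{y:g(\hat x,y)>0\}>\varepsilon$ is at most
$$B(n,\varepsilon)=\sum_{i=0}^{d}\binom ni\varepsilon^i(1-\varepsilon)^{n-i}\le 2^d(1-\varepsilon/2)^n. \tag{2}$$
This requires convexity in $x$ only. The bound is at most $\rho$ if $n\ge2(d+\ln(1/\rho))/\varepsilon$.

Reliability alone is easy to achieve, since the $T+1$ vertices of a huge simplex provide it. A useful reduction must also control cost.

**Definition 1.** An *a-priori scheme* is a random finite set $S$. Its law may depend on $d$, $\eta$ and the distribution of $\xi$, but not on $(c,\mathcal X,g)$. Let $\kappa\ge1$.

- The scheme is *reliable* if, for every problem, the probability that $\mathrm{SA}(S)$ is feasible and $V(\hat x)>\eta$ is at most $0.1$.
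- It is *$\kappa$-economical* if, for every problem and every $x\in\mathcal X$ with $V(x)\le\eta/(\kappa d)$, with probability at least $0.9$ the program $\mathrm{SA}(S)$ is feasible and $c^\top\hat x\le c^\top x$.

Let $n^*_\kappa$ be the infimum of $\mathbb E|S|$ over reliable $\kappa$-economical schemes.

Classical SA with $\lceil2(d+\ln10)/\eta\rceil\le8d/\eta$ samples is reliable by (2), and it is $80$-economical by a union bound. Thus a constant $\kappa$ asks for the cost guarantee of classical SA, up to a constant factor in the risk level. Definition 1 covers Fast Forward and Simultaneous Backward reduction, $K$-Means, deterministic designs, and problem-independent importance sampling or amplification.

## IV. A-Priori Scenario Redundancy

### A. Redundant scenarios

For a fixed decision, the safe realizations form a closed convex set $K$. We compare its complement with a half-space, one sphere at a time. The argument follows the method of Landau and Shepp [15], who used it for Gaussian dilations.

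We need two facts. The first is spherical isoperimetry [16]. If a set has at least the measure of a cap of radius $\theta$, then its $\delta$-neighborhood has at least the measure of a cap of radius $\theta+\delta$. The second is that, for $0<a<t<r$,
$$\theta_r(a)-\theta_r(t)=\int_a^t\frac{ds}{\sqrt{r^2-s^2}}\quad\text{decreases in }r. \tag{3}$$

**Lemma 1.** Let $K$ be closed and convex, let $z>0$, and put $f(r)=\sigma\{u:ru\notin K\}$. If $f(r)>\psi_r(z)$, then $f(s)\ge\psi_s(z)$ for all $s>r$.

*Proof.* The complement of $K$ is a union of open half-spaces $\{y:\langle v,y\rangle>t\}$ with $\|v\|=1$. If one of them has $t\le z$, the conclusion is immediate. Suppose that all have $t>z$.

The set $\{u:ru\notin K\}$ is the union of the caps of radius $\theta_r(t)$ given by the half-spaces with $t<r$. It is nonempty, so $r>z$. When $r$ increases to $s$, each cap radius grows by at least $\delta=\theta_s(z)-\theta_r(z)$, by (3). Hence $\{u:su\notin K\}$ contains the $\delta$-neighborhood of $\{u:ru\notin K\}$. Spherical isoperimetry gives the claim. ∎

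**Corollary 1.** Let $\xi$ be elliptical, and let $K$ be closed and convex with $\mathbb P(\xi\notin K)\ge\eta$. For every $R\ge0$,
$$\mathbb P(\xi\notin K,\ \|\xi\|>R)\ \ge\ \mathbb P(\xi_1>z,\ \|\xi\|>R).$$

*Proof.* Put $\Delta(r)=f(r)-\psi_r(z)$, so that $\mathbb E\Delta(\|\xi\|)\ge0$. By Lemma 1, there is $r_0\in[0,\infty]$ such that $\Delta\le0$ below $r_0$ and $\Delta\ge0$ above $r_0$. We must show that $\mathbb E[\Delta(\|\xi\|);\|\xi\|>R]\ge0$. If $R\ge r_0$, the integrand is nonnegative. If $R<r_0$, the part removed from $\mathbb E\Delta(\|\xi\|)$ is nonpositive. ∎

### B. SA solution guarantees

The *ellipsoid rule* uses $n$ independent samples conditioned on $\|\xi\|>R$. They can be filtered from a dataset, or generated from a truncated radius and a uniform direction.

**Theorem 1.** Let $\xi$ be elliptical with $\mathbb P(\|\xi\|>R)>0$, and put
$$\varepsilon_R=\mathbb P(\xi_1>z\mid\|\xi\|>R).$$

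(a) Under the ellipsoid rule, the probability that $\mathrm{SA}(S)$ is feasible and $V(\hat x)>\eta$ is at most $B(n,\varepsilon_R)$. It is at most $\rho$ if $n\ge2(d+\ln(1/\rho))/\varepsilon_R$.

(b) Each $x\in\mathcal X$ is feasible for $\mathrm{SA}(S)$ with probability at least $1-nV(x)/\mathbb P(\|\xi\|>R)$.

(c) For every Borel set $\mathcal P$ with $\mathbb P(\xi\in\mathcal P)=\mathbb P(\|\xi\|\le R)$, some half-space $H$ of probability $\eta$ satisfies $\mathbb P(\xi\in H\mid\xi\notin\mathcal P)\le\varepsilon_R$.

*Proof.* (a) Let $Q$ be the conditional distribution. By Corollary 1, $V(x)>\eta$ implies $Q\{y:g(x,y)>0\}\ge\varepsilon_R$. Apply (2) and let $\varepsilon\uparrow\varepsilon_R$.

(b) Use $Q\le\mathbb P/\mathbb P(\|\xi\|>R)$ and a union bound.

(c) The average of $\mathbb P(\langle u,\xi\rangle>z,\ \xi\notin\mathcal P)$ over $u\sim\sigma$ is $\mathbb E[\psi_{\|\xi\|}(z);\xi\notin\mathcal P]$. Since $\psi_r(z)$ is nondecreasing in $r$, this is at most $\mathbb E[\psi_{\|\xi\|}(z);\|\xi\|>R]=\mathbb P(\xi_1>z,\|\xi\|>R)$. Some $u$ does not exceed the average. ∎

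Thus discarding the ellipsoid replaces $\eta$ by $\varepsilon_R$ in the sample bound, and no other region of the same probability permits a larger replacement. The largest ball that contains no violation of any acceptable decision has radius $z$. For Gaussian uncertainty we will use $R^2\approx z^2+T$ instead.

### C. A lower bound for every scheme

For a convex function $f$, consider the test problem of minimizing $\sum_i x_i$ over $x\ge0$ with the uncertain constraint $f(\xi)\le x_1$. Its SA has value $\max(0,\max_Sf)$. For $a\ge0$, reliability and economy therefore imply, respectively,
$$\mathbb P(f(\xi)>a)>\eta\ \Longrightarrow\ \mathbb P(\max\nolimits_Sf>a)\ge0.9, \tag{4}$$
$$\mathbb P(f(\xi)>a)\le\frac{\eta}{\kappa d}\ \Longrightarrow\ \mathbb P(\max\nolimits_Sf>a)\le0.1. \tag{5}$$

Define the set of directions that $S$ covers at level $a$:
$$A_a(S)=\{u:\|u\|=1,\ \langle u,y\rangle>a\text{ for some }y\in S\}.$$
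Reliability forces $S$ to cover many directions. A few distant points could do so, but the next lemma shows that they would also cover many directions at a higher level. That will contradict economy. The proof uses a volume comparison for parallel sets in the spirit of Kneser [17].

**Lemma 2.** Let $0<a<t<R$, and let every point of the finite set $S$ have norm at least $R$. Then
$$\sigma(A_t(S))\ge\frac{\psi_R(t)}{\psi_R(a)}\,\sigma(A_a(S)).$$

*Proof.* Put $\theta=\theta_R(a)$ and $\theta'=\theta_R(t)<\theta$. Let $Z$ be the union, over $y\in S$, of the closed caps with center $y/\|y\|$ and radius $\theta_{\|y\|}(a)-\theta$. Write $Z^\delta$ for its open $\delta$-neighborhood. Then $Z^\theta=A_a(S)$, and $Z^{\theta'}\subset A_t(S)$ by (3). It suffices to prove
$$\sigma(Z^{\theta'})\ge\frac{F(\theta')}{F(\theta)}\,\sigma(Z^\theta),\qquad F(\delta)=\int_0^\delta\sin^{T-2}s\,ds.$$

First replace $Z$ by a finite set and divide the sphere into its Voronoi cells. Each cell is star-shaped about its center. In polar coordinates, a ray of length $l$ contributes to the two neighborhoods in the ratio
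$$\frac{F(\min(l,\theta'))}{F(\min(l,\theta))}\ge\frac{F(\theta')}{F(\theta)}.$$
Integrating over rays and summing over cells proves the finite case. Increasing finite subsets with dense union give the inequality for $Z$. ∎

**Lemma 3.** Let $0<s<R$ and $w=R^2-s^2$. There is a constant $b_k\asymp k^{-1/2}$, depending only on $k$, such that
$$\frac{b_kR\,(w/R^2)^{k/2}}{\sqrt{s^2+2w/k}}\ \le\ \psi_R(s)\ \le\ \frac{b_kR\,(w/R^2)^{k/2}}{s}.$$

*Proof.* The density of $u_1$ is $kb_k(1-v^2)^{k/2-1}$, where $b_k=\Gamma(T/2)/(k\sqrt\pi\,\Gamma(k/2))$. The substitution $R^2v^2=s^2+wy$ gives
$$\psi_R(s)=b_kR\,(w/R^2)^{k/2}\,\mathbb E(s^2+wY)^{-1/2},$$
where $Y$ has density $\frac k2(1-y)^{k/2-1}$ on $(0,1)$. For the upper bound use $Y\ge0$. For the lower bound use Jensen's inequality and $\mathbb EY\le2/k$. ∎

Below we use that $e^{s^2/2}\bar\Phi(s)$ is decreasing and that $\phi(s)/(2s)\le\bar\Phi(s)\le\phi(s)/s$ for $s\ge1$. We also put
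$$L(w)=\tfrac12\big(w-k-k\ln(w/k)\big).$$
This function increases on $[k,\infty)$, and for $v,h\ge0$ it satisfies
$$\frac{v^2}{4(k+v)}\le L(k+v)\le\frac{v^2}{4k},\qquad L\big(k+2\sqrt{kh}+2h\big)\ge h. \tag{6}$$
The first two bounds follow by integrating $L'(k+v)=v/(2(k+v))$. The last follows from $1+s+s^2/2\le e^s$ at $s=2\sqrt{h/k}$.

**Theorem 2.** Let $\xi$ be Gaussian, $\eta\le1/30$ and $\kappa\ge1$. Define $a$, $h$, $w$ and $R$ by
$$\bar\Phi(a)=\frac{4\eta}d,\quad h=\ln(80\kappa),\quad w=k+2+2\sqrt{(k+2)h}+2h,\quad R^2=a^2+w.$$
If $(d-1)\psi_R(a)\le1/80$, then
$$n^*_\kappa\ge\frac1{10\,\psi_R(a)}.$$

*Proof.* Put $p=4\eta/d$ and note that $a\ge1$. Given $\xi_1>a$, the variable $\xi_1^2-a^2$ is stochastically smaller than $\chi^2_2$, because $e^{s^2/2}\bar\Phi(s)$ decreases. The bound $\mathbb P(\chi^2_m>m+2\sqrt{mh}+2h)\le e^{-h}$ of [18] then gives
$$\mathbb P(\|\xi\|\ge R\mid\xi_1>a)\le\mathbb P(\chi^2_{k+2}\ge w)\le\frac1{80\kappa}. \tag{7}$$
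Let $S$ be reliable and $\kappa$-economical, and put $S'=\{y\in S:\|y\|\ge R\}$.

*Step 1: $S$ covers many directions.* Draw $u_1,\dots,u_d\sim\sigma$ independently of each other and of $S$. Consider minimizing $\sum_ix_i$ over $x\ge0$ with the joint constraint $\langle u_i,\xi\rangle\le x_i$, $i\le d$. Let
$$H_i=\{y:\langle u_i,y\rangle>a\},\qquad \Omega=\sum_i\mathbb P_\xi\Big(H_i\cap\bigcup_{j\ne i}H_j\Big).$$
Given $\xi$, each $H_i$ contains $\xi$ independently with probability $\psi_{\|\xi\|}(a)$. Splitting at $\|\xi\|=R$ and using (7), we obtain
$$\mathbb E\Omega\le dp\Big((d-1)\psi_R(a)+\frac1{80}\Big)\le\frac\eta{10}.$$
Hence $\mathbb P(\Omega\ge\eta)\le0.1$.

Let $J=\{i:u_i\notin A_a(S)\}$. For $i\in J$ we have $\hat x_i\le a$, so $V(\hat x)\ge|J|p-\Omega$. This exceeds $\eta$ when $|J|\ge d/2$ and $\Omega<\eta$. Given any $S$ with $\sigma(A_a(S))\le1/2$, the event $|J|\ge d/2$ has probability at least $1/2$. Reliability, averaged over the $u_i$, therefore yields $\frac12\mathbb P(\sigma(A_a(S))\le\frac12)-0.1\le0.1$. That is,
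$$\mathbb P\big(\sigma(A_a(S))\le1/2\big)\le0.4. \tag{8}$$

*Step 2: distant points cover few directions.* We test the scheme with a random polytope of the kind used by Nazarov [19]. Put
$$t=\sqrt{R^2-k}\in(a,R),\qquad q=\frac{\psi_R(t)}{\psi_R(a)}\le1,\qquad m=\lceil4/q\rceil\le5/q.$$
Draw $v_1,\dots,v_m\sim\sigma$ independently of each other and of $S$, and let $f(y)=\max_j\langle v_j,y\rangle$.

Lemma 3 gives $1/q\le(w/k)^{k/2}\sqrt{t^2+2}/a$. Also, $\bar\Phi(t)\le\phi(a)e^{-(w-k)/2}/t$, and $L(w)\ge h$ by (6). For every choice of the $v_j$,
$$\mathbb P(f(\xi)>t)\le\frac{5\bar\Phi(t)}q\le5\sqrt3\,\frac{\phi(a)}a\,e^{-L(w)}\le10\sqrt3\,p\,e^{-h}\le\frac{\eta}{\kappa d}.$$
By (5), the probability that some $v_j$ belongs to $A_t(S)$ is at most $0.1$.

If $\sigma(A_a(S'))\ge1/4$, Lemma 2 gives $\sigma(A_t(S))\ge q/4$. In that case some $v_j$ belongs to $A_t(S)$ with conditional probability at least $1-e^{-1}>1/2$. Therefore
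$$\mathbb P\big(\sigma(A_a(S'))\ge1/4\big)\le0.2. \tag{9}$$

*Step 3: counting.* By (8) and (9), with probability at least $0.4$ the points of $S\setminus S'$ cover a set of measure at least $1/4$. Each of them covers at most $\psi_R(a)$. Hence $\mathbb E|S|\ge0.4/(4\psi_R(a))$. ∎

The proof uses only linear programs with right-hand-side uncertainty. The program in Step 2 may have many rows, but it is unnecessary when $S$ is selected from $N\le\kappa d/\eta$ independent samples. In that case (7) gives $\mathbb E\sigma(A_a(S'))\le Np/(80\kappa)\le1/20$, and Markov's inequality gives (9).

### D. Dataset complexity

We now match the two bounds. For $\lambda\ge0$, define
$$M_\lambda=\min\{z,\sqrt k\}\,\Big(1+\frac{z^2}{k+\lambda\sqrt k}\Big)^{k/2}.$$

**Theorem 3.** Let $\xi$ be Gaussian and $\eta\le1/30$.

(a) For every $\lambda\ge0$ there are constants $C_\lambda$ and $\kappa_\lambda$ with the following property. For all $T$, $d$ and $\eta$, the ellipsoid rule with
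$$R^2=z^2+k+\lambda\sqrt k,\qquad n=\lceil2(d+\ln10)/\varepsilon_R\rceil$$
is reliable and $\kappa_\lambda$-economical, and $n\le C_\lambda\,dM_\lambda$.

(b) For every $\kappa\ge1$ there are positive constants $\lambda$, $c_\kappa$ and $\eta_\kappa$, depending only on $\kappa$, such that
$$n^*_\kappa\ge c_\kappa\,dM_\lambda\qquad\text{whenever }\eta\le\eta_\kappa\text{ and }k\ge\ln^2d.$$

*Proof.* Let $s\ge1$ and $w=R^2-s^2\in[k,k+\lambda\sqrt k]$. Then $0\le L(w)\le\lambda^2/4$ by (6). Lemma 3 gives, with constants depending only on $\lambda$,
$$\frac1{\psi_R(s)}\asymp\min\{s,\sqrt k\}\Big(1+\frac{s^2}w\Big)^{k/2}, \tag{10}$$
$$\frac{\psi_R(s)}{\bar\Phi(s)}\asymp b_kR^{1-k}e^{R^2/2}\,w^{k/2}e^{-w/2}\asymp b_kR^{1-k}e^{R^2/2}(k/e)^{k/2}. \tag{11}$$

(a) Reliability follows from Theorem 1(a). Since $\varepsilon_R\ge\psi_R(z)$, formula (10) gives $n\le8d/\varepsilon_R\le C_\lambda dM_\lambda$. Next,
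$$\tau:=\mathbb P(\|\xi\|>R\mid\xi_1>z)\ge\mathbb P(\chi^2_k>k+\lambda\sqrt k)\ge\tau_\lambda>0.$$
The last bound is uniform in $k$, because these probabilities are positive and have a positive limit by the central limit theorem. We have $\mathbb P(\|\xi\|>R)=\eta\tau/\varepsilon_R$. By Theorem 1(b), a decision with risk at most $\eta/(\kappa d)$ is excluded with probability at most $8/(\kappa\tau)$. Take $\kappa_\lambda=80/\tau_\lambda$.

(b) Take $a$, $h$ and $R$ from Theorem 2. Monotonicity of $e^{s^2/2}\bar\Phi(s)$ gives
$$-3\le-2\ln4\le a^2-z^2\le2\ln d\le2\sqrt k.$$
Thus both $R^2-a^2$ and $R^2-z^2$ lie in $[k,k+\lambda\sqrt k]$ for $\lambda=4+2\sqrt{3h}+2h$. The right side of (11) does not depend on $s$, so $\psi_R(a)\asymp\psi_R(z)/d$. Now (10) gives $1/\psi_R(a)\ge c'dM_\lambda$, where $c'>0$ depends only on $\kappa$.

By Bernoulli's inequality, $M_\lambda\ge(1+z^2/(1+\lambda))^{1/2}$. This tends to infinity as $\eta\to0$, uniformly in $k$. Hence $(d-1)\psi_R(a)\le1/80$ for $\eta\le\eta_\kappa$, and Theorem 2 applies. ∎

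In the range of part (b), every reliable and economical scheme is therefore matched by an ellipsoid rule. The size and the risk level of the cost benchmark change only by factors independent of $T$, $d$ and $\eta$.

**Corollary 2.** Let $\xi$ be Gaussian. Fix $\kappa\ge\kappa_0$, with $\kappa_0$ from Theorem 3(a). Let $\eta\to0$, while $T$ and $d$ vary arbitrarily subject to $k\ge\ln^2d$.

(a) In all regimes, $\ln(n^*_\kappa/d)=(1+o(1))\frac k2\ln(1+2\ell/k)$.

(b) If $T$ is fixed, then $n^*_\kappa\asymp d\,\ell^{(T-1)/2}$.

(c) If $T/\ell^2\to0$, then $n^*_\kappa=o(d/\eta)$. If $T/\ell^2$ stays bounded away from zero, then $n^*_\kappa\asymp d/\eta$.

*Proof.* Theorem 3 gives $c_\kappa M_\lambda\le n^*_\kappa/d\le C_0M_0$, and $z^2\sim2\ell$. Differentiating $\frac k2\ln(1+z^2/w)$ in $w$ shows that
$$0\le\ln\frac{M_0}{M_\lambda}\le\frac{\lambda\sqrt k\,z^2}{2(k+z^2)}\le\frac\lambda2\min\{z,\sqrt k\}. \tag{12}$$
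Put $I=\frac k2\ln(1+z^2/k)$. Then $I\ge\frac{\ln2}2\min\{z^2,k\}$ and $I\ge\frac12\ln(1+z^2)\to\infty$. Hence $\ln(n^*_\kappa/d)=I+O(\sqrt I)$, which proves (a). For fixed $k$, both $M_0$ and $M_\lambda$ have order $z^k$, which proves (b).

For (c), the relation $\eta\asymp e^{-z^2/2}/z$ gives
$$\eta M_0\asymp\min\{1,\sqrt k/z\}\,e^{-L(k+z^2)}.$$
If $k=o(z^4)$, then $L(k+z^2)\to\infty$ by (6). If $z^4/k$ is bounded, then so are $L(k+z^2)$ and $\ln(M_0/M_\lambda)$, by (6) and (12). ∎

The violation-free ball $\|\xi\|\le z$ holds less than half of the probability once $T\ge z^2+1$, that is, from $T\approx2\ell$ onward. The larger ellipsoid keeps working until $T$ reaches order $\ell^2$. From there on, no scheme improves on classical SA by more than a constant factor.

## V. Non-Elliptical Uncertainty

### A. Log-concave distributions

A dimension barrier also holds for all log-concave densities. These include linear combinations of independent beta and Weibull sources with shape parameters at least one. We use the inequality of Guédon and Milman [20]. If $\xi$ is log-concave with zero mean and identity covariance, then
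$$\mathbb P\big(\,\big|\|\xi\|-\sqrt T\big|\ge\gamma\sqrt T\,\big)\le Ce^{-c\gamma^3\sqrt T},\qquad0<\gamma\le1, \tag{13}$$
with universal constants $c,C>0$.

**Theorem 4.** Let $\xi$ have a log-concave density, and let $\eta\to0$ with $\ln(\kappa d/\eta)=o(\sqrt T)$. Then $n^*_\kappa\ge\eta^{-1+o(1)}$.

*Proof.* Normalize $\xi$ to zero mean and identity covariance. Fix $\gamma\in(0,1/4)$, and put $R=(1+\gamma)\sqrt T$ and $a=(1-2\gamma)\sqrt{2\ell}$. By (13) and (5) with $f=\|\cdot\|$, the set $S$ lies in the ball of radius $R$ with probability at least $0.9$.

We claim that $\mathbb P(\langle u,\xi\rangle>a)>\eta$ outside a set of directions of measure $o(1)$. Draw $N=\lfloor1/(\eta\ell)\rfloor$ independent copies $\xi(j)$. Apply (13) to each copy and to each $(\xi(i)-\xi(j))/\sqrt2$. With probability $1-o(1)$, all norms are at most $2\sqrt T$ and all pairwise distances are at least $(1-\gamma)\sqrt{2T}$.

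On this event, let $\zeta$ be an independent standard Gaussian vector. The Sudakov–Fernique comparison [16] with $N$ independent $\mathcal N(0,(1-\gamma)^2T)$ variables gives
$$\mathbb E_\zeta\max_j\langle\zeta,\xi(j)\rangle\ge(1-\gamma-o(1))\sqrt{2T\ell}.$$
The maximum is $2\sqrt T$-Lipschitz in $\zeta$, so its variance is at most $4T$. Also, $\|\zeta\|/\sqrt T\to1$ in probability. Hence $\max_j\langle u,\xi(j)\rangle>a$ with probability $1-o(1)$ for $u=\zeta/\|\zeta\|$. For a direction with $\mathbb P(\langle u,\xi\rangle>a)\le\eta$, this event has probability at most $N\eta=o(1)$. The claim follows.

Now (4) gives $\mathbb E\sigma(A_a(S))\ge0.9-o(1)$, and so $\mathbb E|S|\,\psi_R(a)\ge0.8-o(1)$. By Lemma 3,
$$\psi_R(a)\le C'e^{-ka^2/(2R^2)}=\eta^{(1-2\gamma)^2/(1+\gamma)^2+o(1)}.$$
Let $\gamma\to0$. ∎

In this regime, a method that saves a power of $1/\eta$ cannot be economical even with $\kappa=\eta^{-100}$. This applies in particular to noise amplification.

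### B. Independent discrete snapshots

The exponent $I=\frac k2\ln(1+z^2/k)$ equals the capacity of $k$ uses of a Gaussian channel with total energy $z^2$. A capacity formula also holds without rotational symmetry.

In this subsection, $\xi=(\xi^1,\dots,\xi^T)$ consists of $T$ independent snapshots. Their common law $\mu$ has a finite support $\mathcal A\subset\mathbb R^b$, with arbitrary dependence within a snapshot. Call a law $\nu$ on $\mathcal A$ a *convex tilt* if $\nu=e^\varphi\mu$ for a convex $\varphi:\mathbb R^b\to\mathbb R$. Write $D(\nu)=\sum_y\nu(y)\ln(\nu(y)/\mu(y))$. For $0<r<\ln(1/\max\mu)$, define
$$G(r)=\inf\Big\{D\Big(\sum_u\omega_u\nu_u\Big):\ \sum_u\omega_uD(\nu_u)\ge r\Big\},$$
where the infimum is over finite mixtures of convex tilts.

The constraint can be met by tilting towards an extreme point of $\mathcal A$. Mixing with $\mu$ shows that it may be taken with equality. The function $G$ is convex, and hence continuous. The quantity $r-G(r)$ is the supremum of the mutual information between $U\sim\omega$ and an output drawn from $\nu_U$, at average cost $\mathbb ED(\nu_U)=r$.

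For a scenario $y\in\mathcal A^T$, let $\hat\mu_y$ be the empirical distribution of its snapshots.

**Theorem 5.** Fix $\mu$, $d$ and $r$ as above. Let $\eta=e^{-rT}$ and $T\to\infty$.

(a) Fix $\gamma>0$. From $\lceil4(d+\ln10)/\eta\rceil$ independent samples, discard those with $D(\hat\mu_y)<G(r)-\gamma$. For large $T$ this scheme is reliable, and $\mathbb E|S|\le e^{T(r-G(r)+\gamma+o(1))}$.

(b) Every reliable scheme that selects $S$ from $N\le e^{T(r+o(1))}$ independent samples has $\mathbb E|S|\ge e^{T(r-G(r)-o(1))}$.

The proof combines mean-preserving spreads, used for chance constraints in [12], with standard information-theoretic tools [21].

*Proof of (a).* Let $K$ be closed and convex with $\mathbb P(\xi\notin K)=e^{-s}\in(\eta,2\eta]$. Let $X$ have the law of $\xi$ given $\xi\notin K$. In Steps 1–3 we show that, uniformly in $K$,
$$\mathbb P\big(D(\hat\mu_X)\ge G(r)-\gamma\big)\to1. \tag{14}$$

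*Step 1: lowering the divergence.* Let $\mathcal L$ be the closure of the set of convex tilts. Take $\nu\notin\mathcal L$, and put $\varphi=\ln(\nu/\mu)$, allowing the value $-\infty$. There are $y\in\mathcal A$ and a law $\pi$ on $\mathcal A$ with mean $y$ such that $\mathbb E_\pi\varphi<\varphi(y)$. Otherwise each $\max(\varphi,-j)$ would satisfy all Jensen inequalities on $\mathcal A$ and so extend to a convex function. The normalized tilts would then converge to $\nu$ as $j\to\infty$.

Moving a little mass from $y$ according to $\pi$ defines a mean-preserving Markov kernel $Q$ with $D(\nu Q)<D(\nu)$. Fix $\epsilon>0$. By compactness, there are $\beta>0$ and a finite family of such kernels with the following property. Every $\nu$ at distance at least $\epsilon$ from $\mathcal L$ has a kernel $Q_\nu$ in the family with $D(\nu Q_\nu)\le D(\nu)-\beta$. For all other $\nu$, let $Q_\nu$ be the identity.

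*Step 2: perturbing a violation.* Let $\nu_t$ be the conditional law of $X^t$ given $X^1,\dots,X^{t-1}$, and put $\nu_t'=\nu_tQ_{\nu_t}$. Given $X$, draw $Y^t\sim Q_{\nu_t}(X^t,\cdot)$ independently over $t$.

Condition on $X$. By separation, there is a vector $v$ such that $Z=\langle v,Y-X\rangle\ge0$ implies $Y\notin K$. The variable $Z$ is a sum of independent centered terms. Their atoms have probability at least $q_0$, the least positive entry of the kernels. Hence $\mathbb EZ^4\le(3+1/q_0)(\mathbb EZ^2)^2$. A nonzero centered variable satisfies $\mathbb P(Z\ge0)\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)$, by Hölder's inequality. Consequently,
$$\mathbb P(Y\notin K\mid X)\ge c_0>0,$$
with $c_0$ independent of $T$ and $K$.

*Step 3: change of measure.* We have $\sum_t\ln(\nu_t(X^t)/\mu(X^t))=s$. Put $\Lambda=\sum_t\ln(\nu'_t(Y^t)/\mu(Y^t))$. Given the past of $(X,Y)$, the terms of these two sums have means $D(\nu_t)$ and $D(\nu_t')$. Their variances are bounded in terms of $\mu$.

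Let $J$ count the indices $t$ for which $\nu_t$ is at distance at least $\epsilon$ from $\mathcal L$. Chebyshev's inequality for martingales shows that, with probability $1-o(1)$,
$$\Big|\sum_tD(\nu_t)-s\Big|\le T^{2/3},\quad\Lambda\le s-\beta J+2T^{2/3},\quad\Big\|\hat\mu_X-\frac1T\sum_t\nu_t\Big\|\le T^{-1/3}. \tag{15}$$

The joint law of $(X,Y)$ factors as $\prod_t\nu'_t(y^t)\,\mathbb P(x^t\mid y^t,x^1,\dots,x^{t-1})$. Multiply by $e^{-\Lambda}$ and sum over $x^T,\dots,x^1$ in this order. This gives $\mathbb E[e^{-\Lambda};Y=y]\le\prod_t\mu(y^t)$. Since $J$ is a function of $X$, Step 2 and (15) imply
$$e^{-s}\ge\mathbb E[e^{-\Lambda};Y\notin K]\ge e^{-s+\beta\epsilon T-2T^{2/3}}\big(c_0\,\mathbb P(J\ge\epsilon T)-o(1)\big).$$
Therefore $\mathbb P(J\ge\epsilon T)\to0$.

Suppose that (15) holds and $J<\epsilon T$. Replace the $J$ exceptional laws by $\mu$, and each other $\nu_t$ by a convex tilt within distance $\epsilon$. Their uniform mixture is within $O(\epsilon)+o(1)$ of $\hat\mu_X$. As $D$ is bounded and uniformly continuous, their average divergence is at least $r-\delta(\epsilon)-o(1)$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. Continuity of $G$ and $D$ proves (14) once $\epsilon$ is small enough.

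*Step 4: reliability and size.* Now let $K$ be any closed convex set with $\mathbb P(\xi\notin K)>\eta$. Starting from $\mathcal A^T$, repeatedly delete a point that lies outside $K$ and is extreme among the remaining points. Such a point exists as long as any remaining point lies outside $K$.

Each deletion removes probability at most $(\max\mu)^T<\eta$. Stop when the deleted probability lies in $(\eta,2\eta]$, and apply (14) to the convex hull of the remaining points. For large $T$, the probability that $\xi$ is both retained and outside $K$ exceeds $\eta/2$.

Apply (2) at level $\eta/2$, with the constraint of each discarded sample replaced by $0\le0$. This proves reliability. By the method of types [21], a sample is retained with probability at most $(T+1)^{|\mathcal A|}e^{-T(G(r)-\gamma)}$, which gives the size bound. ∎

*Proof of (b).* Fix $\gamma>0$. Choose tilts $\nu_u=e^{\varphi_u}\mu$ and weights $\omega_u$ with $\sum_u\omega_uD(\nu_u)=r$, such that $\bar\nu=\sum_u\omega_u\nu_u$ has $D(\bar\nu)\le G(r)+\gamma$. For small $\epsilon>0$, draw independent $U_t\sim\omega$, independently of the scheme, and set
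$$f_U(y)=\sum_{t\le(1-\epsilon)T}\varphi_{U_t}(y^t),\qquad a=(1-2\epsilon)rT.$$

By the law of large numbers, for all $U$ outside a set of probability $o(1)$, the event $\{a<f_U\le(1-\epsilon/2)rT\}$ has probability at least $1/2$ under $e^{f_U}\mu^{\otimes T}$. For these $U$ and large $T$,
$$\mathbb P(f_U(\xi)>a)\ge\tfrac12e^{-(1-\epsilon/2)rT}>\eta.$$
Hence (4) gives $\mathbb P(\max_Sf_U>a)\ge0.9-o(1)$.

For fixed $y$, Markov's inequality gives
$$\mathbb P_U(f_U(y)>a)\le e^{-a}\,\Psi(y),\qquad\Psi(y)=\prod_{t\le(1-\epsilon)T}\frac{\bar\nu(y^t)}{\mu(y^t)}.$$
Hoeffding's inequality under $\bar\nu$ shows that $\mathbb E[\Psi(\xi);\Psi(\xi)>e^{T(G(r)+2\gamma)}]\le e^{-c_1T}$, where $c_1>0$ does not depend on $\epsilon$. Take a union bound over the retained samples below this threshold and over all samples above it:
$$0.9-o(1)\le\mathbb E|S|\,e^{-a+T(G(r)+2\gamma)}+Ne^{-a-c_1T}.$$
The last term tends to zero if $2\epsilon r<c_1$. Let $\epsilon\to0$ and then $\gamma\to0$. ∎

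If every point of $\mathcal A$ is extreme, as with on/off outages, then every positive law is a convex tilt. Mixtures of nearly degenerate laws then give $G(r)=0$, so a-priori selection cannot lower the exponent of classical SA.

## VI. Numerical Illustration

The values below come from evaluating Theorem 1 for Gaussian $\xi$ with $R^2=z^2+T-1$. They are not simulation results.

For the horizon $T=3$ used in [1], direct integration gives
$$\varepsilon_R=\frac{\bar\Phi(R)+(R-z)\phi(R)}{2\bar\Phi(R)+2R\phi(R)}.$$
The factor $1/\eta$ in the sample bound becomes about $8.4$ for $\eta=10^{-2}$, and about $26$ for $\eta=10^{-6}$.

For $T=24$ and $\eta=10^{-6}$, we have $z^2\approx22.6$ and $R^2\approx45.6$. Discarding the violation-free ball reduces the sample bound by less than a factor of two. Discarding the larger ellipsoid reduces it by the factor
$$\frac{\varepsilon_R}{\eta}\ge\frac{\mathbb P(\chi^2_{23}>23)}{\mathbb P(\chi^2_{24}>R^2)}>\frac{0.46}{0.005}=92.$$

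## VII. Conclusion

A single Mahalanobis-distance test gives the best a-priori redundancy set for convex chance constraints under elliptical uncertainty. In the Gaussian case it is minimax optimal among all problem-independent scenario sets, in the sense of Theorem 3. Its gain over classical SA becomes bounded when the dimension reaches order $\ln^2(1/\eta)$.

The results assume a known distribution, and the matching dependence on $d$ is proved for $T\ge1+\ln^2d$. The lower bounds do not apply to rules that use the particular constraints, such as those of [1], [8]. They show that such information is necessary for any substantial reduction in high dimension.
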